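# Stochastic extensive forms revisited: Short proofs of the well-posedness theorem and the action path construction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rapsch's stochastic extensive forms combine decision trees with filtration-like exogenous information. Short proofs of the central results of this theory are given, starting from its axioms. Well-posedness of a stochastic pseudo-extensive form can be checked scenario by scenario, and a stochastic extensive form is well-posed iff every non-empty chain of nodes has a maximum. Here, uniqueness after a history refers to the outcomes which that history leaves possible. The classical classification theorem, on which the original argument rests, is not used. In addition, a normal form for choices shows that action path data satisfying Rapsch's assumptions induce stochastic extensive forms, the axiom on simultaneous moves being read for available choices.

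## Introduction

An extensive form describes a game only if strategies determine what happens. Outside discrete time this is a real restriction, since a strategy profile may be compatible with several outcomes or with none [8]. Alós-Ferrer and Ritzberger, and later also Kern, identified the trees on which these problems do not occur [1, 3, 4]. Rapsch [5, 6] extended their framework to forests with one tree per exogenous scenario, in which choices are adapted to $\sigma$-algebras of events.

We take the main theorem of [6] to be its classification of well-posedness. Well-posedness is a scenario-wise property [6, Theorem 3.11], and for stochastic extensive forms it is equivalent to order-theoretic conditions on the forest [6, Corollary 3.13]. The other central result of that paper is that time-indexed action paths give rise to stochastic extensive forms [6, Theorem 2.6]. Both are proved here.

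The argument in [6] reduces the classification to a single tree and then quotes [1, Theorem 6 and Corollary 5], which build on [3]. The dissertation [7] retains this reduction, and we know of no other proof. Ours replaces the imported theory by one elementary lemma on the set $s[x]$ of outcomes that a profile $s$ allows at a move $x$. Uniqueness is read off at the move where two outcomes part. For existence, the nodes to which the profile leads form a chain, and any outcome common to this chain and the history is compatible. Conversely, a chain without maximum yields a profile without outcome, and the same chain contradicts the remaining order-theoretic conditions. There is no transfinite recursion, no auxiliary game of perfect information, and no need to pass to single scenarios first.

For action paths, the simplification is the observation that an agent's feasible actions are the same at all pasts the agent cannot distinguish. Choices are then just the adapted selections of one correspondence. The axioms on information and completeness, which require long arguments in [6], follow almost immediately. No result of [5] is needed, and neither are Assumptions AP.SDF3 and AP.SEF1.

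The notions and theorems belong to the works cited, as do several ingredients. That a decision path meets an information set at most once is [2, Proposition 13]. The move where two outcomes part is essentially the "selectiveness" of [1, 3], where its connection with regularity and uniqueness already appears. Our chain of reached nodes is related to the "undiscarded nodes" of [3], and destroying outcomes by ever earlier deviations is an idea found in [3, 8]. These attributions to [1, 3] are from memory. The scenario-wise reduction is a condensed form of the argument in [6].

The sections follow the order of [6], and proofs are collected in the appendix. The main theorem needs only Section 1, Subsections 3.1 and 3.2, and their proofs. Three formulae in [6] require a corrected reading, explained in Remarks 1.2 and 3.2. The further results of [6], including Corollary 3.12 and those on equilibria, are not revisited.

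## Notation

- Two sets *meet* iff their intersection is non-empty.
- For a set $F$ of subsets of $W$ and $c\subseteq W$, let $\uparrow c=\{x\in F\mid x\supseteq c\}$ and $\downarrow c=\{x\in F\mid x\subseteq c\}$.
- Chains, maxima, minima and infima in $F$ refer to inclusion.
- The axiom of choice is assumed, as in [6].

## 1. Stochastic extensive forms

This section recalls the definitions from [5, 6] and states the lemma on which the classification rests.

### 1.1. Preliminaries: Stochastic decision forests

A *decision forest* on a set $W$ of *outcomes* is a non-empty set $F$ of subsets of $W$, the *nodes*, with two properties. First, for each node $x$, the set $\uparrow x$ is a chain containing a maximal node, or *root*. Second, $w\mapsto{\uparrow}\{w\}$ is a bijection from $W$ onto the set of maximal chains. Every chain extends to a maximal one, and no maximal chain contains another. Therefore:

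- Nodes are non-empty, nodes that meet are nested, and every chain has a common outcome.
- For outcomes $v\neq w$, some node contains $v$ but not $w$. Hence distinct outcomes lie in disjoint nodes.
- The non-minimal nodes, called *moves*, are those with at least two outcomes. Each outcome of a move $x$ lies in a node $y\subsetneq x$.

These facts are used without comment.

Let $(\Omega,\mathscr E)$ be a non-empty measurable space. A *stochastic decision forest* $(F,\pi,\mathbf X)$ consists of a decision forest, an indexing of its roots as $(W_\omega)_{\omega\in\Omega}$, and a set $\mathbf X$ of *random moves*. The map $\pi$ sends the tree $T_\omega={\downarrow}W_\omega$ to $\omega$. A random move $\mathbf x$ assigns a move $\mathbf x(\omega)\in T_\omega$ to each $\omega$ in a non-empty event $D_{\mathbf x}$. Every move is required to be a value of some random move.

A *choice* is a non-empty union of nodes. For $c\subseteq W$, let
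$$P(c)=\{x\in F\mid \exists y\in{\downarrow}c\colon\ {\uparrow}x={\uparrow}y\setminus{\downarrow}c\}.$$
Thus $x\in P(c)$ iff, for some node $y\subseteq c$, $x$ is the smallest node containing $y$ and not contained in $c$. In particular,
$$x\in P(c)\ \Longrightarrow\ \emptyset\neq x\cap c\neq x, \tag{1.1}$$
$$P(c\cap W_\omega)=P(c)\cap T_\omega. \tag{1.2}$$

Let $\tilde{\mathbf X}\subseteq\mathbf X$. A choice $c$ is

- *non-redundant* iff $P(c)$ meets $T_\omega$ whenever $c$ meets $W_\omega$;
- *available at* $\mathbf x$ iff $\mathbf x^{-1}(P(c))=D_{\mathbf x}$;
- *$\tilde{\mathbf X}$-complete* iff $\mathbf x^{-1}(P(c))\in\{\emptyset,D_{\mathbf x}\}$ for all $\mathbf x\in\tilde{\mathbf X}$.

An *exogenous information structure* on $\tilde{\mathbf X}$ assigns to each $\mathbf x\in\tilde{\mathbf X}$ a $\sigma$-algebra $\mathscr F_{\mathbf x}\subseteq\mathscr E$ on $D_{\mathbf x}$. A *reference choice structure* assigns to it a set $\mathscr C_{\mathbf x}$ of non-redundant, $\tilde{\mathbf X}$-complete choices available at $\mathbf x$. A non-redundant, $\tilde{\mathbf X}$-complete choice $c$ is *adapted* to these structures iff $\mathbf x^{-1}(P(c\cap c'))\in\mathscr F_{\mathbf x}$ whenever $c$ is available at $\mathbf x\in\tilde{\mathbf X}$ and $c'\in\mathscr C_{\mathbf x}$.

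### 1.2. Definition: Stochastic extensive forms

Let $I$ be a set of agents, each with a set $C^i$ of choices. Put $A^i(x)=\{c\in C^i\mid x\in P(c)\}$, and let $J(x)=\{i\mid A^i(x)\neq\emptyset\}$ be the set of agents *active* at $x$. This set may be empty. Let $\mathbf X^i$ be the set of random moves with a value at which $i$ is active.

**Definition 1.1** ([6, Definition 1.7]). Consider a tuple $\mathbb F=(F,\pi,\mathbf X,I,\mathscr F,\mathscr C,C)$ based on a stochastic decision forest. For each $i$, suppose that $\mathscr F^i$ and $\mathscr C^i$ are exogenous information and reference choice structures on $\mathbf X^i$, that all members of $C^i$ are adapted to them, and that evaluation $(\mathbf x,\omega)\mapsto\mathbf x(\omega)$, for $\mathbf x\in\mathbf X^i$ and $\omega\in D_{\mathbf x}$, is injective. Then $\mathbb F$ is a *stochastic pseudo-extensive form* iff the following axioms hold.

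1. If $c,c'\in C^i$ and $P(c)$ meets $P(c')$, then $P(c)=P(c')$, and on each $W_\omega$ the choices $c,c'$ coincide or are disjoint.
2. If $x$ is a move and $c^i\in A^i(x)$ for $i\in J(x)$, then $x\cap\bigcap_{i\in J(x)}c^i\neq\emptyset$.
3. Disjoint nodes $y,y'\in T_\omega$ admit $i\in I$ and $c,c'\in C^i$ with $y\subseteq c$, $y'\subseteq c'$ and $c\cap c'\cap W_\omega=\emptyset$.
4. If $y\subsetneq x$ are nodes and $i\in J(x)$, then some $c\in A^i(x)$ contains $y$.
5. If a member of $C^i$ is available at both $\mathbf x$ and $\mathbf x'$, then $\mathscr F^i_{\mathbf x}=\mathscr F^i_{\mathbf x'}$ and $\mathscr C^i_{\mathbf x}=\mathscr C^i_{\mathbf x'}$.
6. A choice $c'$ adapted to $\mathscr F^i$ and $\mathscr C^i$ belongs to $C^i$ provided that (i) on each $W_\omega$ it meets, it coincides with some member of $C^i$, and (ii) $P(c')=P(c)$ for some $c\in C^i$.

It is a *stochastic extensive form* iff, in addition:

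3′. In Axiom 3, one can take $c,c'\in A^i(x)$ for a move $x\supseteq y\cup y'$.

A *classical* (pseudo-) extensive form is one with a single scenario.

**Remark 1.2.** In [6], Axiom 3 has the misprint $y\subseteq c'$, and Axiom 2 is printed with $C^i$ in place of $A^i(x)$. The versions above are those verified in the proof of [6, Theorem 2.6].

### 1.3. Strategies

Call the non-empty sets $A^i(x)$ the *menus* of $i$. A *strategy* $s^i$ selects one member of each menu, and $s^i(x)$ denotes its selection from $A^i(x)$. This agrees with [6, Definition 1.13]. Indeed, the information sets used there are the classes of random moves in $\mathbf X^i$ with the same available choices. By completeness, the choices available at $\mathbf x\in\mathbf X^i$ form the menu $A^i(\mathbf x(\omega))$, for any $\omega\in D_{\mathbf x}$, and all menus arise in this way.

For a strategy profile $s=(s^i)_{i\in I}$ and a move $x$, let
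$$s[x]=x\cap\bigcap_{i\in J(x)}s^i(x).$$

**Lemma 1.3.** *Let $\mathbb F$ be a stochastic pseudo-extensive form.*

1. *For every profile $s$ and move $x$, the set $s[x]$ is non-empty and contains every node $y\subsetneq x$ that it meets.*
2. *Given a chain $K$ of moves and outcomes $v_x\in x$, $x\in K$, there is a profile $s$ with $v_x\in s[x]$ for all $x\in K$.*
3. *If $\mathbb F$ is a stochastic extensive form, then distinct $v,w\in W_\omega$ lie in a smallest common node $v\vee w$. For no profile $s$ does $s[v\vee w]$ contain both $v$ and $w$.*

## 2. Action path stochastic extensive forms

We now recall the construction of [6, Section 2], indexing nodes by pasts instead of whole paths, and bring its choices into normal form.

### 2.1. Preliminaries: Action path stochastic decision forests

Let $\mathbb T$ be a totally ordered set with minimum $0$. Let $\mathbb A=\prod_{i\in I}\mathbb A^i$ be a product of non-empty metric spaces, with $I$ finite and non-empty. Let $W\subseteq\Omega\times\mathbb A^{\mathbb T}$ project onto $\Omega$. For a path $f\in\mathbb A^{\mathbb T}$, write $f^i$ for its $i$-th component and $f_{<t}$ for its restriction to $[0,t)$. For a *past at time $t$*, that is, a map $q\colon[0,t)\to\mathbb A$, put
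$$x_q(\omega)=\{(\omega,f)\in W\mid f_{<t}=q\},\qquad D_q=\{\omega\mid |x_q(\omega)|\ge2\}.$$
We also write $x_t(\omega,f)=x_{f_{<t}}(\omega)$.

Let $F$ consist of the sets $x_t(w)$ and $\{w\}$, for $w\in W$ and $t\in\mathbb T$, and let $\pi$ assign to each of them its scenario. Let $\mathbf X$ consist of the maps $\mathbf x_q=x_q|_{D_q}$ with $D_q\neq\emptyset$. Throughout this section we assume:

- **AP.SDF0.** Every $D_q$ is an event.
- **AP.SDF1.** If $w\in W$, $t\neq u$ and $x_t(w)=x_u(w)$, then $x_t(w)=\{w\}$.
- **AP.SDF2.** If $\tilde f\in\mathbb A^{\mathbb T}$, $\mathbb T'\subseteq\mathbb T$ and $x_t(\omega,\tilde f)\in F$ for all $t\in\mathbb T'$, then some $(\omega,f)\in W$ lies in all these sets.

The following is the part of [5, Theorem 2.15] that we need. Its proof is included.

**Lemma 2.1.** *$(F,\pi,\mathbf X)$ is a stochastic decision forest, and each move equals $x_q(\omega)$ for exactly one pair $(q,\omega)$.*

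### 2.2. Information, history structures, and adapted choices

For a past $q$ at time $t$, define the set of *feasible actions* of $i$, and the set of scenarios where there are several, by
$$M^i_q(\omega)=\{f^i(t)\mid(\omega,f)\in x_q(\omega)\},\qquad D^i_q=\{\omega\mid|M^i_q(\omega)|\ge2\}\subseteq D_q.$$
Fix an exogenous information structure $\mathscr F^i$ on $\tilde{\mathbf X}^i=\{\mathbf x_q\mid D^i_q\neq\emptyset\}$. Fix also a *history structure*: for each $t$, a partition $\mathcal H^i_t$ of the pasts $q$ at time $t$ with $D^i_q\neq\emptyset$ into *cells* on which $\mathscr F^i_{\mathbf x_q}$ is constant. A $\sigma$-algebra determines its underlying set, so $D_q$ has a constant value $D_Q$ on each cell $Q$.

For $Q\in\mathcal H^i_t$ and a family $B=(B_\omega)_{\omega\in D}$ of subsets of $\mathbb A^i$, where $D\subseteq\Omega$, let
$$c^i(Q,B)=\{(\omega,f)\in W\mid \omega\in D,\ f_{<t}\in Q,\ f^i(t)\in B_\omega\}.$$
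Call such a set $c$ *admissible* iff it satisfies the conditions defining $\mathscr C_t$ in [6]:

- **AP.C0.** $c\neq\emptyset$.
- **AP.C1.** $x_t(w)\not\subseteq c$ for all $w\in c$.
- **AP.C2.** For each $q\in Q$, $c$ meets $x_q(\omega)$ for all or for no $\omega\in D_q$.

For $q\in Q$, the set $\mathscr C^i_{\mathbf x_q}$ consists of the admissible sets $c^i(Q,(G)_{\omega\in D_Q})$, with $G\subseteq\mathbb A^i$ Borel, that meet every value of $\mathbf x_q$. (In [6] the cell is left free, but the last requirement forces it to contain $q$.)

Identify a map $g\colon D\to\mathbb A^i$, $D\in\mathscr E$, with the family $(\{g(\omega)\})_{\omega\in D}$. Call $g$ *eligible* for $(i,Q)$ iff $c^i(Q,g)$ is admissible, is adapted to $\mathscr F^i$ and $\mathscr C^i$, and meets $x_q(\omega)$ for all $q\in Q$ and $\omega\in D$. Let $C^i$ be the set of all $c^i(Q,g)$ with $g$ eligible. In these terms, the relevant assumptions of [6] read as follows.

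- **AP.SEF0.** If $q$ is a past at time $t$, $\emptyset\neq J\subseteq I$ and $a^j\in M^j_q(\omega)$ for $j\in J$, then some $(\omega,f)\in x_q(\omega)$ has $f^j(t)=a^j$ for all $j\in J$.
- **AP.SEF2.** If $q\in Q\in\mathcal H^i_t$, $\omega\in D^i_q$ and $a\in M^i_q(\omega)$, then some $g\colon D_Q\to\mathbb A^i$ eligible for $(i,Q)$ has $g(\omega)=a$.
- **AP.$\psi$-SEF3.** If $(\omega,f),(\omega,f')\in W$ and $f(t_0)\neq f'(t_0)$, then there are $t\le t_0$ and $i$ with $f^i(t)\neq f'^i(t)$ and $\omega\in D^i_{f_{<t}}\cap D^i_{f'_{<t}}$.
- **AP.SEF3.** If $(\omega,f),(\omega,f')\in W$ are distinct, then there is a first time at which $f$ and $f'$ differ.

**Lemma 2.2** (Normal form). *Assume AP.SEF2, and let $Q\in\mathcal H^i_t$.*

1. *For $\omega\in D_Q$, the set $M^i_q(\omega)$ has at least two elements and does not depend on $q\in Q$. Denote it by $M(\omega)$.*
2. *For $B=(B_\omega)_{\omega\in D_Q}$, the set $c=c^i(Q,B)$ is admissible iff $\emptyset\neq B_\omega\cap M(\omega)\neq M(\omega)$ for all $\omega\in D_Q$. In that case,*
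$$P(c)=P_Q:=\{x_q(\omega)\mid q\in Q,\ \omega\in D_Q\}.$$
3. *A map $g$ is eligible for $(i,Q)$ iff its domain is $D_Q$, $g(\omega)\in M(\omega)$ for all $\omega\in D_Q$, and $c^i(Q,g)$ is adapted.*

### 2.3. The induced stochastic extensive form

The hypotheses below are among those of [6, Theorem 2.6], so that theorem follows.

**Theorem 2.3.** *Under AP.SDF0–2, AP.SEF0, AP.SEF2 and AP.$\psi$-SEF3, the tuple $(F,\pi,\mathbf X,I,\mathscr F,\mathscr C,C)$ constructed above is a stochastic pseudo-extensive form. If AP.SEF3 also holds, it is a stochastic extensive form.*

## 3. Well-posedness

We return to general forms, recall what it means for strategies to determine outcomes, and state the main theorem.

### 3.1. Histories and induced outcomes

A *history* is a non-empty, non-maximal, upward closed chain $h\subseteq F$. For a profile $s$ and $w\in\bigcap h$, let
$$R(w,s\mid h)=\Big\{v\in\bigcap h\ \Big|\ v\in s^i(x)\text{ for all moves }x\text{ with }w\in x\subseteq\bigcap h\text{ and all }i\in J(x)\Big\}.$$
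The outcome $w$ is *compatible with $s$ given $h$* iff $w\in R(w,s\mid h)$. Equivalently,
$$w\in s[x]\quad\text{for all moves }x\text{ with }w\in x\subseteq\bigcap h. \tag{3.1}$$

**Definition 3.1** ([6, Definition 3.7]). A stochastic pseudo-extensive form is *well-posed* iff it has the following three properties.

- *Attainability.* For every history $h$, each $w\in\bigcap h$ is compatible with some profile given $h$.
- *Existence.* For every history and every profile, there is a compatible outcome.
- *Uniqueness.* For every history $h$ and profile $s$, there is at most one compatible outcome $w$, and it satisfies $R(w,s\mid h)=\{w\}$.

**Remark 3.2.** The formula for $R$ printed in [6] omits the restriction $v\in\bigcap h$. This affects only the clause $R(w,s\mid h)=\{w\}$, but there the restriction is needed. An agent who observes neither the scenario nor an earlier action has choices that extend into other trees and other branches. Without the restriction, the clause would fail already in the finite example of [6, Subsection 1.6] with choices $c_{\bullet m}$, contrary to [6, Corollary 3.13].

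### 3.2. Classification

For $\omega\in\Omega$, let $\mathbb F_\omega$ be given by the tree $T_\omega$, the agents $I$, and the choices $C^i_\omega=\{c\cap W_\omega\mid c\in C^i\}\setminus\{\emptyset\}$. It carries trivial $\sigma$-algebras and no reference choices.

**Theorem 3.3** ([6, Proposition 3.10 and Theorem 3.11]). *Let $\mathbb F$ be a stochastic (pseudo-) extensive form. Then every $\mathbb F_\omega$ is a classical (pseudo-) extensive form, respectively. Each of attainability, existence, uniqueness and well-posedness holds for $\mathbb F$ iff it holds for all $\mathbb F_\omega$.*

The *continuations* of a history $h$ are the chains ${\uparrow}\{v\}\setminus h$, for $v\in\bigcap h$. Following [3, 6], a decision forest is

- *up-discrete* iff every non-empty chain has a maximum;
- *weakly up-discrete* iff, for every move $x$, every maximal chain in ${\downarrow}x\setminus\{x\}$ has a maximum;
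- *coherent* iff every history without minimum has a continuation with a maximum;
- *regular* iff ${\uparrow}x\setminus\{x\}$ has an infimum for every node $x$ that is not a root.

The next statement contains [6, Theorem 3.9 and Corollary 3.13].

**Theorem 3.4.** *Every stochastic extensive form $\mathbb F$ satisfies attainability and uniqueness, and its forest $F$ is regular. Moreover, the following are equivalent:*

1. *$\mathbb F$ is well-posed.*
2. *$F$ is weakly up-discrete and coherent.*
3. *$F$ is up-discrete.*

### 3.3. Well-posedness of action path stochastic extensive forms

Combining Theorems 2.3 and 3.4 recovers the result of [6, Subsection 3.7] on well-ordered time. An equivalence of this kind is also stated in [7].

**Corollary 3.5.** *Under all assumptions of Theorem 2.3, including AP.SEF3, the induced form is well-posed iff $\{t\in\mathbb T\mid x_t(w)\neq\{w\}\}$ is well-ordered for every $w\in W$. In particular, it is well-posed if $\mathbb T$ is well-ordered.*

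## Conclusion

The classification of well-posed stochastic extensive forms depends on the agents and their information only through the three statements of Lemma 1.3. In particular, it uses neither measurability nor Axioms 5 and 6. Those two axioms do have to be checked in the action path construction, where they follow from the fact that feasible actions are constant on cells.

## Appendix A. Proofs

### A.1. Section 1

*Proof of Lemma 1.3.* We start with the following observation:

$(\ast)$ If $c\in A^i(x)$ meets a node $y\subsetneq x$, then $y\subseteq c$.

Indeed, Axiom 4 gives $c'\in A^i(x)$ containing $y$. Then $c$ and $c'$ meet within $W_{\pi(x)}$, so they coincide there by Axiom 1.

(Ad 1): This follows from Axiom 2 and $(\ast)$.

(Ad 2): By $(\ast)$ and (1.1), no choice belongs to both $A^i(x)$ and $A^i(y)$ if $y\subsetneq x$. So the menus of $i$ at different members of $K$ are different, and we may select from them independently. For $x\in K$ and $i\in J(x)$, apply Axiom 4 to a node $y$ with $v_x\in y\subsetneq x$, and select a member of $A^i(x)$ containing $v_x$. Select arbitrarily from all other menus.

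(Ad 3): Apply Axiom 3′ to disjoint nodes containing $v$ and $w$, respectively. This gives a move $x$ containing both outcomes, an agent $i$, and $c\in A^i(x)$ with $v\in c$ and $w\notin c$. By $(\ast)$, no node $y\subsetneq x$ contains both, so $x=v\vee w$. If $v\in s^i(x)$, then $s^i(x)$ coincides with $c$ on $W_\omega$ by Axiom 1, and hence omits $w$. $\square$

### A.2. Section 2

*Proof of Lemma 2.1.* The nodes containing $w=(\omega,f)$ are $\{w\}$ and the $x_t(w)$. They form a chain whose maximum $x_0(w)$ is the set of all outcomes of scenario $\omega$. Since this chain contains $\{w\}$, it is maximal and determines $w$.

To see that there are no other maximal chains, we show that every non-empty chain has a common outcome. This is clear if it contains a singleton. Otherwise its members have the form $x_q(\omega)$ for a single $\omega$. Any two of them meet, so their pasts $q$ are restrictions of one path $\tilde f$, and AP.SDF2 applies.

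Thus $F$ is a decision forest with roots indexed by $\Omega$. Its moves are the $x_q(\omega)$ with $\omega\in D_q$, and each $D_q$ is an event by AP.SDF0. A move determines its scenario and, by AP.SDF1, its time. Hence it determines its past. $\square$

*Proof of Lemma 2.2.* (Ad 1): Let $q\in Q$, $\omega\in D^i_q$ and $a\in M^i_q(\omega)$, and take $g$ from AP.SEF2. For all $q'\in Q$ and $\omega'\in D_Q$, the set $c^i(Q,g)$ meets $x_{q'}(\omega')$ and, by AP.C1, does not contain it. So $M^i_{q'}(\omega')$ contains $g(\omega')$ and a second action.

At least one triple $(q,\omega,a)$ as above exists, by the definition of a cell. Hence $D^i_{q'}=D_Q$ for all $q'\in Q$. The argument therefore applies to every $\omega\in D_Q$, and taking $\omega'=\omega$ gives $M^i_q(\omega)\subseteq M^i_{q'}(\omega)$ for all $q,q'\in Q$.

(Ad 2): By Part 1, AP.C0 and AP.C2 together say that $B_\omega\cap M(\omega)$ is never empty. AP.C1 says that it never equals $M(\omega)$.

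Now let $c$ be admissible, $y\subseteq c$ a node, and $w\in y$. The nodes $\{w\}$ and $x_u(w)$, $u>t$, lie in $c$, whereas $x_t(w)$ does not. So $x_t(w)$ is the smallest node containing $y$ and not contained in $c$. As all singletons are nodes, $P(c)=\{x_t(w)\mid w\in c\}=P_Q$.

(Ad 3): Let $g$ be eligible with domain $D$. For $\omega\in D$ and $q\in Q$, the set $c^i(Q,g)$ meets $x_q(\omega)$ without containing it, so $D\subseteq D_Q$. Part 2, with $B_\omega=\emptyset$ on $D_Q\setminus D$, gives $D=D_Q$ and $g(\omega)\in M(\omega)$. The converse follows from Parts 1 and 2. $\square$

*Proof of Theorem 2.3.* (Ad basic properties): By Lemma 2.1, $(F,\pi,\mathbf X)$ is a stochastic decision forest with injective evaluation. Moreover, $\mathbf x_q^{-1}(P_Q)$ equals $D_q$ if $q\in Q$ and is empty otherwise. So the admissible sets in Part 2 of Lemma 2.2 are non-redundant, complete choices, available exactly at the $\mathbf x_q$ with $q\in Q$.

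Every cell has an eligible map, by AP.SEF2. Hence $i$ is active exactly on the pairwise disjoint sets $P_Q$, where $Q$ ranges over the cells of $i$, and
$$A^i(x)=\{c^i(Q,g)\mid g\text{ eligible for }(i,Q)\}\qquad\text{for }x\in P_Q. \tag{A.1}$$
In particular, $\mathbf X^i=\tilde{\mathbf X}^i$, and $\mathscr F^i$ and $\mathscr C^i$ are structures of the required kind on $\mathbf X^i$. The members of $C^i$ are adapted by definition.

(Ad Axioms 1 and 5): Two members of the menu (A.1) both have predecessor set $P_Q$. On $W_\omega$, they coincide unless they prescribe different actions, in which case they are disjoint. On a cell, $\mathscr F^i_{\mathbf x_q}$ is constant by definition, and $\mathscr C^i_{\mathbf x_q}$ is constant by Part 2 of Lemma 2.2.

(Ad Axiom 2): Each active agent's choice prescribes a feasible action, so AP.SEF0 applies. If no agent is active, there is nothing to prove.

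(Ad Axiom 4): AP.SEF2 and (A.1) give the following.

$(\dagger)$ If $w=(\omega,f)\in W$ and $\omega\in D^i_{f_{<t}}$, then some $c\in A^i(x_t(w))$ prescribes the action $f^i(t)$ at time $t$ in scenario $\omega$. This $c$ contains every outcome in $W_\omega$ whose path agrees with $f$ on $[0,t]$.

Let $y\subsetneq x$ and $i\in J(x)$. Pick $w=(\omega,f)\in y$ and write $x=x_t(w)$. Then $y=\{w\}$, or $y=x_u(w)$ with $u>t$. By Part 1 of Lemma 2.2, $(\dagger)$ applies, and its choice contains $y$.

(Ad Axioms 3 and 3′): Let $y,y'\in T_\omega$ be disjoint, and pick $w=(\omega,f)\in y$ and $w'=(\omega,f')\in y'$. We claim that there is $t_0$ with $f(t_0)\neq f'(t_0)$ such that, on $[0,t_0]$, all paths in $y$ agree with $f$ and all paths in $y'$ agree with $f'$. If both nodes are singletons, any time of disagreement will do. Otherwise, by symmetry, $y=x_u(w)$, and $y'$ is a singleton or a move at a time $u'\ge u$. Then $w'\notin y$ provides a time $t_0<u$ of disagreement.

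Take $t\le t_0$ and $i$ from AP.$\psi$-SEF3, and apply $(\dagger)$ to $w$ and to $w'$. The resulting choices contain $y$ and $y'$, respectively. They are disjoint on $W_\omega$ because $f^i(t)\neq f'^i(t)$.

Under AP.SEF3, take instead the first time $t$ of disagreement and any $i$ with $f^i(t)\neq f'^i(t)$. Then $f_{<t}=f'_{<t}$ and $\omega\in D^i_{f_{<t}}$. Both choices now belong to $A^i(x)$, where $x=x_t(w)=x_t(w')\supseteq y\cup y'$.

(Ad Axiom 6): Let $c'$ be as in the axiom. By (ii), $P(c')=P_Q$ for a cell $Q$ of $i$. By (1.1) and non-redundancy, $c'$ meets $W_\omega$ iff $\omega\in D_Q$. For such $\omega$, (i) says that $c'$ coincides on $W_\omega$ with some $c^i(Q_\omega,g_\omega)$, where $g_\omega$ is eligible. By (1.2), $P_{Q_\omega}$ meets $P_Q$, so $Q_\omega=Q$. Thus $c'=c^i(Q,g)$ for $g(\omega)=g_\omega(\omega)$, and $g$ is eligible by Part 3 of Lemma 2.2. $\square$

### A.3. Section 3

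*Proof of Theorem 3.3.* Call $c\cap W_\omega$ the *trace* of $c$. By (1.2), a choice $c\in C^i$ is available at $x\in T_\omega$ iff its trace is. Hence the menus of $\mathbb F_\omega$ are the traces of the menus of $\mathbb F$ at moves in $T_\omega$, and two such moves share a menu in $\mathbb F_\omega$ iff they do in $\mathbb F$.

It follows that non-redundancy and Axioms 1–4 and 3′ pass to $\mathbb F_\omega$ by intersecting with $W_\omega$. The other requirements of Definition 1.1 hold trivially there.

It also follows that taking traces maps each profile $s$ of $\mathbb F$ to a profile $s_\omega$ of $\mathbb F_\omega$. This map is onto: lift each selected trace to its menu, and select arbitrarily from the remaining menus.

Finally, the histories of $F$ are those of the trees $T_\omega$. For a history $h\subseteq T_\omega$ we have $\bigcap h\subseteq W_\omega$, so $R(w,s\mid h)$ equals $R(w,s_\omega\mid h)$ computed in $\mathbb F_\omega$. Each property in Definition 3.1 therefore holds at $h$ in $\mathbb F$ iff it does in $\mathbb F_\omega$. $\square$

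*Proof of Theorem 3.4.* "Part $k$" refers to Lemma 1.3. If $h$ is a history and $v,w\in\bigcap h$ are distinct, then each member of $h$ contains both, whence
$$v\vee w\subseteq\bigcap h. \tag{A.2}$$

(Ad attainability): Apply Part 2 to the moves containing $w$, with $v_x=w$.

(Ad uniqueness): Let $w$ be compatible with $s$ given $h$, and let $v\in\bigcap h$ differ from $w$. By (3.1) and (A.2), $w\in s[v\vee w]$. So $v\notin s[v\vee w]$ by Part 3. Thus $v$ is neither compatible nor a member of $R(w,s\mid h)$.

(Ad regularity): Let $x$ be a node that is not a root, and $h={\uparrow}x\setminus\{x\}$. If $\bigcap h=x$, then $x$ is the infimum of $h$. Otherwise take $v\in(\bigcap h)\setminus x$ and $w\in x$. Then $x\subsetneq v\vee w\subseteq\bigcap h$, so $v\vee w$ is the minimum of $h$.

(Ad 3 ⇒ 1): Only existence remains to be shown. Fix $s$ and $h$, and let
$$K=\Big\{y\in F\ \Big|\ y\subseteq\bigcap h,\text{ and }y\subseteq s[x]\text{ for all nodes }x\text{ with }y\subsetneq x\subseteq\bigcap h\Big\}.$$
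Suppose that $y,y'\in K$ are disjoint, and take $v\in y$ and $v'\in y'$. Then $v\vee v'$ strictly contains both nodes. By (A.2), $s[v\vee v']$ contains both, contrary to Part 3. So $K$ is a chain, and so is $h\cup K$. Let $w$ be a common outcome of $h\cup K$.

Suppose that $w$ is not compatible. By up-discreteness, there is a largest move $x$ with $w\in x\subseteq\bigcap h$ and $w\notin s[x]$. Pick $v\in s[x]$, and let $y$ be the largest node with $v\in y\subsetneq x$. Then $y\subseteq s[x]$ by Part 1.

Any other node $z$ with $y\subsetneq z\subseteq\bigcap h$ strictly contains $x$, by maximality of $y$. Hence $w\in s[z]$, by maximality of $x$, and Part 1 gives $y\subseteq x\subseteq s[z]$. Therefore $y\in K$, so $w\in y\subseteq s[x]$, a contradiction.

(Ad 3 ⇒ 2): Both conditions only ask for maxima of certain non-empty chains.

For the two remaining implications, suppose that $L$ is a non-empty chain without maximum. Put $U=\bigcup L$ and $h={\uparrow}U$, and fix $w\in\bigcap L$. The set $h$ is an upward closed chain containing a root. It is disjoint from $L$, and $h\cup L$ is a chain, so $h$ is a history. Moreover,
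$$v\in\Big(\bigcap h\Big)\setminus U\quad\Longrightarrow\quad v\vee w=\min h. \tag{A.3}$$
Indeed, $v\vee w$ meets every member of $L$ and is contained in none. So it belongs to $h$, and (A.2) applies.

(Ad not 3 ⇒ not 1): Each move $u\vee w$ with $u\in U\setminus\{w\}$ is contained in a member of $L$, and so does not belong to $h$. At each such move $x$, prescribe as $v_x$ one $u\in U\setminus\{w\}$ with $x=u\vee w$. At each $x\in h$, prescribe $v_x=w$. All these moves contain $w$, so Parts 2 and 3 give a profile $s$ with
$$w\in s[x]\ \text{ for all }x\in h,\qquad w\notin s[u\vee w]\ \text{ for all }u\in U\setminus\{w\}.$$
We show that every $v\in\bigcap h$ violates (3.1).

- If $v\notin U$, then $w\in s[v\vee w]$ by (A.3), so $v\notin s[v\vee w]$ by Part 3.
- If $v\in y\in L$, pick $u\in U\setminus y$. Then $y\subsetneq u\vee w\subseteq\bigcap h$. The set $s[u\vee w]$ omits $w\in y$, so by Part 1 it omits all of $y$, including $v$.

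Hence existence fails.

(Ad not 3 ⇒ not 2): For $v\in U$, the continuation ${\uparrow}\{v\}\setminus h$ has no maximum. Indeed, each of its members $z$ omits some $u\in U$, and a member of $L$ containing $u$ and $v$ belongs to the continuation and strictly contains $z$.

If $h$ has no minimum, then $\bigcap h=U$ by (A.3). So no continuation of $h$ has a maximum, and $F$ is not coherent. If $h$ has a minimum $m$, then ${\uparrow}\{w\}\setminus h$ is a maximal chain in ${\downarrow}m\setminus\{m\}$, because ${\uparrow}\{w\}$ is a maximal chain in $F$. So $F$ is not weakly up-discrete. $\square$

*Proof of Corollary 3.5.* Every chain lies in some ${\uparrow}\{w\}$. By AP.SDF1, $t\mapsto x_t(w)$ is an order-reversing bijection from $\{t\mid x_t(w)\neq\{w\}\}$ onto ${\uparrow}\{w\}$ with its minimum $\{w\}$ removed. So $F$ is up-discrete iff all these sets of times are well-ordered. Apply Theorems 2.3 and 3.4. $\square$
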